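# Sharp constants for matrix-free quadrature: a polynomial method for matrix-vector queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove lower bounds with sharp leading constants for algorithms that access a real symmetric $n\times n$ matrix through at most $k$ adaptive matrix-vector products. For every continuous $f$ on a compact set containing the spectrum, and for $n\gg k\log k$, the least worst-case bias in estimating $n^{-1}\operatorname{tr}f(A)$ is $1-o(1)$ times the error of best polynomial approximation of degree $2k$. The proof uses pairs of random spectra on which every such algorithm has exactly the same output distribution. For spectra in $[-1,1]$, $k\to\infty$, and $n\gg k\log^2k$, we deduce that the optimal worst-case Wasserstein error is $(\pi/4+o(1))/k$. When $n\gg k^2$, stochastic Lanczos quadrature has twice this error, and so is worse than the Jackson-damped kernel polynomial method. We also find the sharp leading terms for uniform approximation over bounded analytic functions and over exponentials, in dimensions large enough for one probe to suffice.

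## 1. Introduction

In this paper, we ask how accurately $k$ products with a real symmetric matrix $A$ can determine its cumulative empirical spectral measure (CESM) and its spectral sums,
$$
\Phi(x)=\frac1n\#\{i:\lambda_i\le x\},\qquad \int f\,d\Phi=\frac1n\operatorname{tr}f(A).
$$

Chen, Trogdon, and Ubaru [CTU25] treat stochastic Lanczos quadrature (SLQ) and the kernel polynomial method (KPM) as instances of one scheme. The scheme draws $m$ independent probes $v_\ell$ uniformly from the unit sphere. Each probe defines a weighted CESM
$$
\Psi_\ell(x)=v_\ell^{\mathsf T}\,\mathbf 1(A\le x)\,v_\ell ,
$$
whose moments through degree $2k$ cost $k$ products. These moments are converted to a quadrature rule, and the rules are averaged. For spectra in $[-1,1]$ and enough probes, they prove a Wasserstein error of about $36/k$ for both methods. They also prove that SLQ is accurate for all bounded analytic functions at once.

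Such bounds might be improved in two ways. An algorithm could choose its queries more cleverly and learn more than $2k$ moments, or it could make better use of the moments. We show that the first gives no leading-order gain in the approximation error, while the second gains a factor of two over SLQ.

For spectra in $[-1,1]$, as $k\to\infty$ with $n\gg k^2$, the worst-case expected Wasserstein error is $(c+o(1))/k$, with $c$ as follows.

| Method | $c$ | Reference |
|---|---|---|
| SLQ | $\pi/2=1.5707\ldots$ | Theorem 3.12 |
| KPM with Jackson damping | $1.2153\ldots$ | [SUW26] |
| Best positive linear rule | $1.1577\ldots$ | Theorem 3.12 |
| Best adaptive randomized algorithm | $\pi/4=0.7853\ldots$ | Theorem 3.11 |

The last row holds already for $n\gg k\log^2k$.

### 1.1. Notation

Matrices are real and arithmetic is exact. We identify a measure with its distribution function, and $\langle\cdot\rangle$ denotes the average over probes. The Chebyshev polynomials are $T_j$, and $a\gg b$ means $a/b\to\infty$. For compact $K\subset\mathbb R$,
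$$
\|f\|_K=\sup_K|f|,\qquad E_s(f,K)=\min_{\deg p\le s}\|f-p\|_K .
$$
We omit $K$ when it is $[-1,1]$. Throughout, $n\ge2$, $k\ge1$, and
$$
\gamma=\sqrt{(k+1)\ln (n)/n}.
$$

## 2. Background

### 2.1. Past theoretical analysis

Wasserstein upper bounds of order $1/k$ appear in [CTU21, BKM22, CTU25]. Musco, Musco, Rosenblatt, and Singh [MMRS25] extend this rate to dimensions within logarithmic factors of $k$. Shah, Urschel, and West [SUW26] compute the leading constant of the Jackson kernel.

Lower bounds for arbitrary algorithms are known at two extremes. Those of [BJMMR25, MMRS25] concern accuracy $\varepsilon$ of order $1/n$. Musco, Musco, Shah, Urschel, and West [MMSUW26] prove that $\Omega(1/\varepsilon)$ products are needed in dimensions $n\gtrsim\varepsilon^{-6}$, and leave open the range $1/n\ll\varepsilon\ll n^{-1/6}$. They show that $k$ products reveal little beyond the first $4k$ moments.

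For spectral sums, Dereziński, Epperly, and Meyer [DEM26, Theorem 2.4] assume $E_{2k}(f,K)\ge\alpha\|f\|_K$ and $n\gtrsim k^6/\alpha^2$. They conclude that $k$ products are needed to estimate $\operatorname{tr}f(A)$ within $5\|f(A)\|_F$, and they ask about smaller dimensions. Both of these papers build on the block Krylov reduction of [CDLLN24]. Randomly rotated matrices with repeated eigenvalues are also used in [CEMMU26] to turn polynomial extremal problems into lower bounds for linear systems.

### 2.2. Our contributions

Our main result, Theorem 3.6, places the optimal bias between $(1-10\gamma)E_{2k}(f,K)$ and $E_{2k}(f,K)$. The degree and the leading constant are both sharp. The condition $\gamma\to0$ is within a logarithm of necessary, since $n$ products recover $A$. The theorem replaces the hypothesis $n\gtrsim k^6/\alpha^2$ above by $n\gtrsim k\log(2k)+\alpha^{-2}$. For success probability above $1/2$, it also gives the Wasserstein lower bound, with constant $\pi/4$, for all small $\varepsilon\gg\log(n)/n$.

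The new ingredient is an exact criterion for indistinguishability under adaptive queries (Lemmas 3.4 and 3.5). It plays the role that the polynomial method plays for quantum queries [BBCMW01].

Several other ideas are borrowed. Hard distributions obtained by duality from best approximation are standard in statistics [LNS99]. Our treatment of adaptivity extends the familiar fact that $k$-wise independence fools decision trees of depth $k$. The upper bounds combine classical multipliers of Favard and Babenko with multilevel sampling [HT22, MMRS25] and monotone rearrangement [CFG09]. Vinogradov [Vin98] reduced a related extremal problem for positive operators to an eigenvalue problem.

### 2.3. Quadrature approximations

**Definition 2.1 (Gaussian quadrature).** The measure $[\Psi]^{\rm g}_k$ is the probability measure with at most $k$ atoms whose moments through degree $2k-1$ are those of $\Psi$. SLQ returns $\langle[\Psi_\ell]^{\rm g}_k\rangle$.

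**Definition 2.2 (Damping).** Given coefficients $\tau_0,\dots,\tau_s$ and a Chebyshev expansion $f\sim\sum a_jT_j$, put $[f]^{\rm d}_s=\sum_{j\le s}\tau_ja_jT_j$. KPM returns the functional $f\mapsto\int[f]_s^{\rm d}\,d\langle\Psi_\ell\rangle$.

**Definition 2.3 (Positive linear rule).** Let $\Pi_x$, $x\in[-1,1]$, be probability measures on $[-1,1]$ such that $\int f\,d\Pi_x$ is a polynomial in $x$ of degree at most $2k$ for every continuous $f$. The associated rule returns $\int\Pi_x\,d\langle\Psi_\ell\rangle(x)$.

The last definition includes the variants of KPM with any fixed reference measure on $[-1,1]$ and any normalized kernel that is nonnegative there.

## 3. Main bounds

We first treat a single function, and then pass to classes of functions.

**Definition 3.1.** A *$k$-query algorithm* draws a seed $\omega$ and, for $i=1,\dots,k$, receives $y_i=Ax_i$, where $x_i=\phi_i(\omega,y_1,\dots,y_{i-1})\in\mathbb R^n$. Its output is a function of $(\omega,y_1,\dots,y_k)$. All these maps are Borel.

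For a multiset $\Lambda$ of $n$ real numbers, let $A_\Lambda=O\operatorname{diag}(\Lambda)O^{\mathsf T}$ with $O$ Haar orthogonal. Given an algorithm, let $P_\Lambda$ be the law of its output on $A_\Lambda$.

We use two standard facts.

**Lemma 3.2.** *If $B$ is symmetric and $v$ is uniform on the unit sphere, then $v^{\mathsf T}Bv$ has mean $n^{-1}\operatorname{tr}B$ and variance at most $2\|B\|_2^2/n$.*

*Proof.* We have $\mathbb E\,vv^{\mathsf T}=I/n$, and the second moment is $((\operatorname{tr}B)^2+2\operatorname{tr}B^2)/(n(n+2))$. ∎

**Lemma 3.3.** *Let $f:K\to\mathbb R$ be continuous with $E_s(f,K)>0$. There are $s+2$ points of $K$ and probability measures $\mu,\nu$, supported on alternate points, whose moments agree through degree $s$ and which satisfy $\int f\,d(\mu-\nu)=2E_s(f,K)$.*

*Proof.* The error of best approximation equioscillates on $s+2$ points. The divided difference on these points has alternating coefficients and annihilates polynomials of degree at most $s$. Normalize its positive and negative parts. ∎

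The next lemma is the source of our lower bounds for general algorithms.

**Lemma 3.4.** *Let $c_\Lambda$ be real numbers indexed by finitely many multisets of size $n$. Suppose*
$$
\sum_\Lambda c_\Lambda\prod_{\lambda\in\Lambda}p(\lambda)^{-1/2}=0
$$
*for every polynomial $p$ of degree at most $2k$ that is positive on these multisets. Then $\sum_\Lambda c_\Lambda P_\Lambda=0$ for every $k$-query algorithm.*

*Proof.* Say that random variables $W_\Lambda$ *cancel* if $\sum c_\Lambda\operatorname{law}(W_\Lambda)=0$.

*Fixed queries.* Let $G$ be an $n\times k$ standard Gaussian matrix independent of $O$, and let $D=\operatorname{diag}(\Lambda)$. For small symmetric $k\times k$ matrices $S_0,S_1,S_2$, independence of the rows of $G$ gives
$$
\mathbb E\exp\Big(-\frac12\sum_{j=0}^2\operatorname{tr}(S_jG^{\mathsf T}D^jG)\Big)=\prod_{\lambda\in\Lambda}\det(I+S_0+\lambda S_1+\lambda^2S_2)^{-1/2}.
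$$
The determinant is a polynomial in $\lambda$ of degree at most $2k$. A finite measure is determined by its Laplace transform when the transform is finite near the origin. Applying this to the terms with $c_\Lambda>0$ and to those with $c_\Lambda<0$, we find that the Gram matrices of $[G,DG]$ cancel.

Two matrices of the same size with equal Gram matrices differ by a left orthogonal factor. Hence the conditional law of $O[G,DG]$, given $G$, depends only on the Gram matrix. The matrices
$$
O[G,DG]=[X,A_\Lambda X],\qquad X=OG,
$$
therefore cancel. Here $X$ is Gaussian and independent of $O$. For bounded continuous $g$, it follows that $V\mapsto\sum c_\Lambda\mathbb E\,g(A_\Lambda V)$ vanishes almost everywhere. This function is continuous, so the matrices $A_\Lambda V$ cancel for *every* $V\in\mathbb R^{n\times k}$.

*Adaptive queries.* Fix the seed and write $Y(A)=[y_1,\dots,y_k]$. It suffices to show that the $Y(A_\Lambda)$ cancel.

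Suppose first that each $\phi_i$ has countable range. For $V=[v_1,\dots,v_k]$, let $C_V$ be the set of $[y_1,\dots,y_k]$ with $\phi_i(y_1,\dots,y_{i-1})=v_i$ for all $i$. The algorithm asks the queries $V$ exactly when $AV\in C_V$. For every Borel set $H$,
$$
\mathbb P[Y(A_\Lambda)\in H]=\sum_V\mathbb P[A_\Lambda V\in H\cap C_V].
$$
The sum is countable, so the claim follows from the case of fixed queries.

Next suppose that the $\phi_i$ are continuous. Round their values to $j^{-1}\mathbb Z^n$. By induction on $i$, the answers to the rounded algorithm converge to $Y(A)$ for every $A$ as $j\to\infty$. Cancellation passes to the weak limit.

Finally, let the $\phi_i$ be Borel and let $\eta>0$. Let $\sigma_i$ be the sum over $\Lambda$ of the laws of the first $i-1$ answers on $A_\Lambda$. By the theorems of Lusin and Tietze, $\phi_i$ agrees with a continuous map outside a set of $\sigma_i$-measure at most $\eta$. Substituting these maps changes each $Y(A_\Lambda)$ with probability at most $k\eta$. Let $\eta\to0$. ∎

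Write $B\ominus z$ for the multiset obtained from $B$ by deleting *two* copies of $z$.

**Lemma 3.5.** *Let $\mu,\nu$ be probability measures on a finite set $Z$ whose moments agree through degree $2k$. Let $B$ be a multiset of size $n+2$ containing each point of $Z$ at least twice. Then, for every $k$-query algorithm,*
$$
\sum_{z\in Z}\mu_zP_{B\ominus z}=\sum_{z\in Z}\nu_zP_{B\ominus z}.
$$

*Proof.* Deleting two copies of $z$ multiplies $\prod_{\lambda\in B}p(\lambda)^{-1/2}$ by $p(z)$. Since $\sum_z(\mu_z-\nu_z)p(z)=0$, Lemma 3.4 applies. ∎

One use of this identity exchanges two eigenvalues. By repeating it, we exchange almost all of them.

**Theorem 3.6.** *Let $K$ be compact and $f:K\to\mathbb R$ continuous. Put $E=E_{2k}(f,K)$ and $I(A)=n^{-1}\operatorname{tr}f(A)$, where $A$ ranges over symmetric $n\times n$ matrices with spectrum in $K$. Let $\hat I$ be the output of a $k$-query algorithm.*

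*(a) If $\sup_A\mathbb E|\hat I(A)|<\infty$, then*
$$
\sup_A|\mathbb E\hat I(A)-I(A)|\ge(1-10\gamma)E .
$$
*In particular, every $k$-query algorithm has $\sup_A\mathbb E|\hat I-I|\ge(1-10\gamma)E$.*

*(b) For every $a>0$, there is an $A$ such that*
$$
\mathbb P\Big[|\hat I(A)-I(A)|\ge(1-10\gamma)E-\frac{a\|f\|_K}{\sqrt n}\Big]\ge\frac12-\gamma^2-e^{-a^2/4}.
$$

*(c) Some $k$-query algorithm has bias at most $E$, and expected absolute error at most $E+\|f\|_K\sqrt{8/n}$, on every $A$.*

*Proof.* For (c), return $v^{\mathsf T}p(A)v$, where $p$ is a best approximation of degree $2k$. Use Lemma 3.2 and $\|p\|_K\le2\|f\|_K$.

For (a) and (b), we may assume $E>0$ and $\gamma<1/10$. Take $\mu,\nu$ from Lemma 3.3, on a set $Z$ of $2k+2$ points. Set
$$
N=\lfloor(1-7\gamma)n/2\rfloor,\quad u=2\ln n,\quad w_z=N(\mu_z+\nu_z),\quad L_z=\lceil w_z+\sqrt{2w_zu}+u\rceil .
$$
Since $\sum w_z=2N\le n$, the Cauchy–Schwarz inequality gives
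$$
2\sum_zL_z\le4N+\sqrt{32}\,\gamma n+12\gamma^2n\le4N+7\gamma n\le n+2N .
$$
We can therefore choose a multiset $B$ of $n+2N$ points of $Z$ with at least $2L_z$ copies of each $z$.

Draw $X_1,\dots,X_N\sim\mu$ and $Y_1,\dots,Y_N\sim\nu$ independently, and define
$$
\Lambda_t=B\ominus X_1\ominus\cdots\ominus X_t\ominus Y_{t+1}\ominus\cdots\ominus Y_N,\qquad0\le t\le N .
$$
We regard $\Lambda_t$ as a vector of multiplicities, and call it *valid* if none is negative. The quantity $I(\Lambda)$ is linear in the multiplicities and is defined in either case.

The spectra $\Lambda_{t-1}$ and $\Lambda_t$ share $N-1$ draws. Let $\mathcal G_t$ be the event that each $z$ occurs fewer than $L_z$ times among them. The count of $z$ is a sum of independent Bernoulli variables with total mean at most $w_z$. By Bernstein's inequality, it reaches $L_z$ with probability at most $e^{-u}$. Thus
$$
\mathbb P[\mathcal G_t^c]\le\frac{2k+2}{n^2},\qquad\sum_{t=1}^N\mathbb P[\mathcal G_t^c]\le\gamma^2. \tag{3.1}
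$$
On $\mathcal G_t$, the multiset left by the shared deletions satisfies the hypothesis of Lemma 3.5. Conditionally on the shared draws, $\Lambda_{t-1}$ and $\Lambda_t$ are then valid and give the same output law.

To prove (a), let $b_*$ be the worst-case bias. Put $b(\Lambda)=\mathbb E\hat I(A_\Lambda)-I(\Lambda)$ for valid $\Lambda$, and $b(\Lambda)=0$ otherwise. Then $|b|\le b_*$. On $\mathcal G_t$, the conditional mean of $b(\Lambda_t)-b(\Lambda_{t-1})$ is
$$
\frac2n\int f\,d(\mu-\nu)=\frac{4E}n .
$$
Off $\mathcal G_t$, it is at least $-2b_*$. Summing over $t$ and using (3.1),
$$
2b_*\ge(N-\gamma^2)\frac{4E}n-2\gamma^2b_* .
$$
Since $2N/n\ge1-7\gamma-\gamma^2$, we obtain $b_*\ge(1-7\gamma-3\gamma^2)E\ge(1-10\gamma)E$.

To prove (b), assign the output $0$ to invalid spectra. By (3.1), the output laws under $\Lambda_0$ and $\Lambda_N$ are within $\gamma^2$ in total variation. On the other hand,
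$$
\mathbb E I(\Lambda_0)-\mathbb EI(\Lambda_N)=4NE/n\ge2(1-10\gamma)E .
$$
For one of the two ensembles, the output lies on the wrong side of the midpoint of these means with probability at least $(1-\gamma^2)/2$.

In that ensemble, $I$ is a constant plus $N\le n/2$ independent terms, each with range at most $4\|f\|_K/n$. By Hoeffding's inequality, it deviates toward the midpoint by more than $a\|f\|_K/\sqrt n$ with probability at most $e^{-a^2/4}$. By (3.1), the spectrum is invalid with probability at most $\gamma^2/2$. Discarding these two events and averaging over the input proves (b). ∎

For comparison with [DEM26], suppose $E\ge\alpha\|f\|_K>0$, $\gamma\le1/20$, and $n>256/\alpha^2$. Part (b) with $a=3$ shows that, on some input, the error in $\operatorname{tr}f(A)$ exceeds $5\sqrt n\|f\|_K\ge5\|f(A)\|_F$ with probability greater than $1/3$.

**Corollary 3.7.** *Let $n\ge4k+2$. In the setting of Theorem 3.6, an unbiased $k$-query estimator with $\sup_A\mathbb E|\hat I(A)|<\infty$ exists if and only if $f$ agrees on $K$ with a polynomial of degree at most $2k$.*

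*Proof.* If $E>0$, one application of Lemmas 3.3 and 3.5 gives $2b_*\ge4E/n$. If $E=0$, use part (c). ∎

Gaussian quadrature does not attain the bound of Theorem 3.6. Its textbook error bound is exact for every function.

**Theorem 3.8.** *Fix $k$, $m$, and a continuous $f:[-1,1]\to\mathbb R$. Then*
$$
\lim_{n\to\infty}\ \sup_{\|A\|_2\le1}\mathbb E\Big|\int f\,d\big(\Phi-\langle[\Psi_\ell]_k^{\rm g}\rangle\big)\Big|=2E_{2k-1}(f).
$$

*Proof.* Positivity and moment matching give
$$
\Big|\int f\,d(\Psi-[\Psi]^{\rm g}_k)\Big|\le2E_{2k-1}(f). \tag{3.2}
$$
With Lemma 3.2, this proves the upper bound.

If $E_{2k-1}(f)>0$, apply Lemma 3.3 with $s=2k-1$. One of the two measures has $k+1$ atoms. The other has $k$ atoms, so it is the Gaussian rule of the first, and (3.2) is an equality. Choose matrices with those $k+1$ eigenvalues whose CESMs tend to the first measure. The weights of each $\Psi_\ell$ converge in probability to the same limit. The Gaussian rule depends continuously on positive weights, and the lower bound follows. ∎

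### 3.1. Spectrum approximation

We measure error in the Wasserstein distance
$$
d_{\rm W}(\Phi,\hat\Phi)=\int|\Phi-\hat\Phi|\,dx=\sup_{f\ 1\text{-Lipschitz}}\int f\,d(\Phi-\hat\Phi).
$$
By integration by parts, this identity also holds for signed measures on $[-1,1]$ of equal mass. The *worst-case error* of an algorithm is $\sup_{\|A\|_2\le1}\mathbb E\,d_{\rm W}(\Phi,\hat\Phi)$. We may assume that $\hat\Phi$ is supported on $[-1,1]$.

The following is Favard's theorem [DL93, Chapter 7], applied to $f(\cos\theta)$.

**Theorem 3.9.** *Let $\tau_0=1$ and $\tau_j=\frac{j\pi}{2(s+1)}\cot\frac{j\pi}{2(s+1)}$ for $1\le j\le s$. Every $1$-Lipschitz $f$ satisfies $\|f-[f]_s^{\rm d}\|\le\pi/(2(s+1))$.*

Nikolskii showed that $\pi/2$ is asymptotically the best constant for algebraic polynomials. We need an explicit extremal example that tolerates the randomness of a probe.

**Lemma 3.10.** *Fix $r\in(0,1)$. For all large $k$, there is a probability measure $\nu$ on points $x_0,\dots,x_k\in[-1,1]$, with weights $\nu_j\ge c_r/k$ for some $c_r>0$, such that $f(x)=\min_j|x-x_j|$ has the following properties. First, $\|f\|\le\pi/k$. Second, if $\delta=o(1/\ln k)$, then*
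$$
\int f\,d[\Psi]_k^{\rm g}\ge\Big(\frac{1+r}2-o(1)\Big)\frac\pi{2k},
$$
*uniformly over probability measures $\Psi$ on these points with $\max_j|\nu_j/\Psi_j-1|\le\delta$.*

*Proof.* Constants may depend on $r$. Put $g(\theta)=1+re^{-2i\theta}$ and $\varphi(\theta)=k\theta+\arg g(\theta)$. Then $\varphi'=k+O(1)$, and $\varphi$ increases from $0$ to $k\pi$ on $[0,\pi]$. With $x=\cos\theta$, the functions
$$
P=|g|\cos\varphi=\cos k\theta+r\cos(k-2)\theta,\qquad Q=|g|\sin\theta\sin\varphi
$$
are polynomials in $x$ of degrees $k$ and $k+1$. Let $x_j=\cos\theta_j$, with $\varphi(\theta_j)=j\pi$, be the zeros of $Q$. Their spacing gives $\|f\|\le\pi/k$.

We have $P(x_j)=(-1)^j|g|$ and $Q'(x_j)=(-1)^{j+1}|g|\varphi'$, with the latter doubled at the two endpoints. Choose $\nu_j$ proportional to $-1/(P(x_j)Q'(x_j))$. These weights are of order $1/k$, and convergence of Riemann sums gives
$$
\int(1-x^2)\,d\nu\longrightarrow\frac{1-r^2}\pi\int_0^\pi\frac{\sin^2\theta}{|g(\theta)|^2}\,d\theta=\frac{1+r}2 . \tag{3.3}
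$$

For $\deg p<k$, we have $\sum_jp(x_j)/Q'(x_j)=0$, and hence $\int Pp\,d\nu=0$. Let $\tilde P$ be the polynomial of degree at most $k$ with $\tilde P(x_j)=P(x_j)\nu_j/\Psi_j$. Then $\int\tilde Pp\,d\Psi=0$ for $\deg p<k$, so the zeros of $\tilde P$ are the nodes of $[\Psi]_k^{\rm g}$.

Suppose $\varphi(\theta)$ is at distance at least $\pi/4$ from $\pi\mathbb Z$. Lagrange's formula and the inequality $\sin\theta/|x-x_j|\le\pi/|\theta-\theta_j|$ give
$$
|\tilde P(x)-P(x)|\le\delta\sum_j\frac{|P(x_j)Q(x)|}{|Q'(x_j)||x-x_j|}\le\frac{C\delta}k\sum_j\frac1{|\theta-\theta_j|}=O(\delta\ln k).
$$
Since $|g|\ge1-r$, the $k$ zeros of $\tilde P$ occur at $\varphi=(j-\frac12)\pi+o(1)$, uniformly in $j=1,\dots,k$. Each is at angular distance $(1+o(1))\pi/(2k)$ from the two neighboring points of $\nu$. At each node, therefore,
$$
f(x)\ge(\sin\theta-o(1))\frac\pi{2k}\ge(1-x^2-o(1))\frac\pi{2k}.
$$
The Gaussian rule integrates $1-x^2$ exactly against $\Psi$, so (3.3) completes the proof. ∎

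Favard damping does not preserve positivity. We restore it afterwards by a nonlinear step that cannot increase the error.

**Algorithm 3.1** (Rearranged Favard quadrature, with parameters $k_1$ and $J$).

1. Draw $J$ probes. Spend $k_1$ products on $v_1$, and $\lfloor J/\ell\rfloor$ products on $v_\ell$ for $2\le\ell\le J$.
2. For $j\le s=2k_1$, let $\hat t_j$ be the average of $v_\ell^{\mathsf T}T_j(A)v_\ell$ over the probes that received at least $j/2$ products.
3. With $\tau_j$ as in Theorem 3.9, form
$$
F(\cos\theta)=1-\frac\theta\pi-\frac2\pi\sum_{j=1}^s\tau_j\hat t_j\frac{\sin j\theta}j .
$$
4. Clip $F$ to $[0,1]$, and return its increasing rearrangement on $[-1,1]$.

The algorithm uses at most $k_1+J\ln J$ products.

**Theorem 3.11.** *Let $k\to\infty$.*

*(a) If $n\gg k\ln k$, every $k$-query algorithm has worst-case error at least $(\pi/4-o(1))/k$. On some input, its error is at least $(\pi/4-o(1))/k$ with probability at least $1/2-o(1)$.*

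*(b) If $n\gg k\ln^2k$, Algorithm 3.1 with suitable parameters uses at most $k$ products and has error at most $(\pi/4+o(1))/k$ whenever $\|A\|_2\le1$. This holds in expectation and with probability $1-o(1)$.*

*Proof.* For (a), apply Lemma 3.10 with $k+1$ in place of $k$ and $\Psi=\nu$. Since $\int f\,d\nu=0$, inequality (3.2) gives
$$
E_{2k}(f)\ge E_{2k+1}(f)\ge\Big(\frac{1+r}2-o(1)\Big)\frac\pi{4k}.
$$
The function $f$ is $1$-Lipschitz, $\|f\|=O(1/k)$, and $\gamma\to0$. Apply Theorem 3.6 to $\hat I=\int f\,d\hat\Phi$, taking $a=n^{1/4}$ in part (b). Then let $r\to1$.

For (b), note that clipping and increasing rearrangement are contractions in $L^1[-1,1]$ [CFG09], and both fix $\Phi$. By Theorem 3.9 and duality,
$$
d_{\rm W}(\Phi,\hat\Phi)\le\|\Phi-\mathbb EF\|_{L^1}+\|F-\mathbb EF\|_{L^1}\le\frac\pi{4k_1+2}+\|F-\mathbb EF\|_{L^1}.
$$
At least $\max\{1,\lfloor J/j\rfloor\}\ge J/(2j)$ probes contribute to $\hat t_j$. Substitute $x=\cos\theta$, and use the Cauchy–Schwarz inequality, Parseval's identity, and $0\le\tau_j\le1$. By Lemma 3.2,
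$$
\mathbb E\|F-\mathbb EF\|_{L^1}\le\Big(\sum_{j=1}^s\frac{\operatorname{Var}\hat t_j}{j^2}\Big)^{1/2}\le2\sqrt{\frac{1+\ln s}{nJ}} . \tag{3.4}
$$
Set $\eta=(k\ln^2k/n)^{1/3}$, $J=\lceil\eta k/\ln k\rceil$, and $k_1=k-\lceil J\ln J\rceil$. Then $k_1=(1-o(1))k$, and (3.4) is $O(\eta/k)=o(1/k)$. Markov's inequality gives the statement in probability. ∎

When $n\gg k^2$, one may take $J=1$, since the middle expression in (3.4) is at most $2/\sqrt n$. The moments through degree $2k-1$ can also be read from the output of SLQ. Thus post-processing an existing Lanczos run attains the optimal constant, provided the enclosing interval is known.

We now compare the standard methods with this optimum. With $\hat\phi(\xi)=\int\phi(t)e^{-i\xi t}dt$, define
$$
c_+=\min\Big\{\frac1{2\pi}\int|\xi||\hat\phi(\xi)|^2d\xi:\ \|\phi\|_{L^2}=1,\ \operatorname{supp}\phi\subset[-1,1]\Big\}.
$$
This is the first Dirichlet eigenvalue of the half-Laplacian on $(-1,1)$. It is attained by a real function $\phi_1$ and equals $1.1577\ldots$ [KKMS10].

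**Theorem 3.12.** *Let $k\to\infty$ and $n\gg k^2$. Use any number $m\ge1$ of probes, with $k$ products per probe.*

*(a) SLQ has worst-case error $(\pi/2+o(1))/k$.*

*(b) The least worst-case error of a positive linear rule is $(c_++o(1))/k$. It is attained by KPM with $\tau_j=\int\phi_1(t)\phi_1(t+j/k)\,dt$.*

*Proof.* By Lemma 3.2, $\mathbb E\,d_{\rm W}(\Phi,\langle\Psi_\ell\rangle)\le\sqrt{8/n}=o(1/k)$. The upper bound in (a) follows from this, (3.2), and Theorem 3.9.

For the lower bound in (a), take the points of Lemma 3.10 as eigenvalues, with multiplicities $n_j=n\nu_j+O(1)$. For large $k$, all $n_j\ge k$. The weights of $\Psi_\ell$ are independent $\chi^2_{n_j}$ variables divided by their sum, and
$$
\mathbb P\big[|\chi^2_{n_j}/n_j-1|>k^{-1/4}\big]\le2e^{-\sqrt k/8}.
$$
Hence each probe satisfies the hypothesis of Lemma 3.10, with $\delta=O(k^{-1/4})$, with probability $1-o(1)$. Since $f\ge0$ and $\int f\,d\Phi=0$,
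$$
\mathbb E\,d_{\rm W}(\Phi,\langle[\Psi_\ell]_k^{\rm g}\rangle)\ge\mathbb E\int f\,d[\Psi_1]^{\rm g}_k\ge\Big(\frac{1+r}2-o(1)\Big)\frac\pi{2k}.
$$
Let $r\to1$.

For the upper bound in (b), let $\xi$ have the even density $|\hat\phi_1|^2/(2\pi)$. Let $\Pi_{\cos\theta}$ be the law of $\cos(\theta+\xi/k)$. Then $\int T_j\,d\Pi_x=\tau_jT_j(x)$, and $\tau_j=0$ for $j\ge2k$. This is the stated KPM rule, and it moves each point by at most $\mathbb E|\xi|/k=c_+/k$ on average.

For the lower bound in (b), consider any positive linear rule. Testing on $A=xI$ shows that its worst-case error is at least
$$
e=\sup_x\int|x-y|\,\Pi_x(dy).
$$
Interpolating in $x$ at $2k+1$ points, we can write $\Pi_x(dy)=p_y(x)\,\sigma(dy)$, where $\sigma$ is a finite measure and $\deg p_y\le2k$. For almost every $y$, the polynomial $p_y$ is nonnegative at all rational points of $[-1,1]$, and hence on the whole interval.

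We use the Fejér–Riesz theorem on the line [Boa54, §7.5]. It states that a nonnegative integrable $q$ with Fourier transform supported in $[-2h,2h]$ equals $|\hat\phi|^2$ for some $\phi\in L^2$ supported in $[-h,h]$. By scaling and translation,
$$
\int|t-t_0|\,q(t)\,dt\ge\frac{c_+}h\int q(t)\,dt\qquad\text{for all }t_0. \tag{3.5}
$$
Let $w$ be the probability density proportional to $(\sin(\sqrt k\,t)/t)^6$. Then (3.5) applies to $q(t)=p_y(\sin t)w(t)$ with $h=k+3\sqrt k$.

Fix a small $\eta>0$. Define $\Gamma(t,y)=|t-\arcsin y|$ if $|\arcsin y|\le2\eta$, and $\Gamma(t,y)=c_+/h$ otherwise. In both cases $\int\Gamma q\,dt\ge(c_+/h)\int q\,dt$. Integrating against $\sigma$ gives
$$
\frac{c_+}h\le\int w(t)\int\Gamma(t,y)\,\Pi_{\sin t}(dy)\,dt .
$$
For $|t|\le\eta$ and large $k$, we have $\Gamma(t,y)\le|\sin t-y|/\cos2\eta$. Since $\Gamma\le|t|+2$, the region $|t|>\eta$ contributes $O_\eta(k^{-5/2})$. Thus $c_+/h\le e/\cos2\eta+o(1/k)$. Let $\eta\to0$. ∎

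Jackson damping of degree $2k$ shifts the angle by a random $T$ with $\mathbb E|T|=(2.4306\ldots+o(1))/(2k)$ [SUW26] and $\mathbb ET^2=O(k^{-2})$. For $n\gg k^2$, its worst-case error lies between $\mathbb E|\sin T|$, attained at $A=0$, and $\mathbb E|T|+o(1/k)$. This gives the remaining entry of the table.

### 3.2. Uniform spectral sum approximation

Let $\mathsf{Anl}(M,\rho)$ be the set of functions that are analytic and bounded by $M$ inside the Bernstein ellipse of $[-1,1]$ with parameter $\rho>1$. An algorithm now returns estimates $\hat I(f)$ for all such $f$. Its *uniform error* is
$$
\sup_{\|A\|_2\le1}\ \mathbb E\sup_{f\in\mathsf{Anl}(M,\rho)}\Big|\hat I(f)-\int f\,d\Phi\Big|.
$$
The next lemma adapts Babenko's multipliers [Bab58] from the disk to the ellipse.

**Lemma 3.13.** *Let $\tau_j=1-\rho^{-2(s+1-j)}$ for $0\le j\le s$. Every $f\in\mathsf{Anl}(M,\rho)$ satisfies*
$$
\|f-[f]^{\rm d}_s\|\le2M\rho^{-s-1}+M\rho^{-2s-2}.
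$$

*Proof.* By shrinking $\rho$ and passing to the limit, we may assume that $f$ is analytic on the closed ellipse. Write $f(\cos t)=\sum_{j\in\mathbb Z}c_je^{ijt}$, where $c_{-j}=c_j$. Both this series and $\sum c_j\rho^je^{ijt}$ are bounded by $M$. Put $d=s+1$ and
$$
U(t)=\rho^{-d}\sum_jc_j\rho^{j-|j-d|}e^{ijt},\qquad V(t)=\rho^{-2d}\sum_jc_j\rho^{-2|j|}e^{ijt}.
$$
The multipliers $\rho^{-|j-d|}$ and $\rho^{-2|j|}$ correspond to Poisson kernels, the first one modulated. Hence $|U|\le M\rho^{-d}$ and $|V|\le M\rho^{-2d}$. The function $U(t)+U(-t)-V(t)$ has coefficients $c_j\min\{1,\rho^{2(|j|-d)}\}$, so it equals $(f-[f]^{\rm d}_s)(\cos t)$. ∎

**Theorem 3.14.** *Put $S=M\sqrt{8/(nm(\rho^2-1))}$.*

*(a) Every $k$-query algorithm has uniform error at least*
$$
(1-10\gamma)\frac{2M}{\rho^{2k+1}+\rho^{-2k-1}} .
$$

*(b) KPM with $m$ probes, $s=2k$, and the damping of Lemma 3.13 has uniform error at most $2M\rho^{-2k-1}+M\rho^{-4k-2}+S$.*

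*(c) SLQ with $m$ probes and $k$ steps has uniform error at most $4M\rho^{-2k}+2M\rho^{-4k}+S$. As $n\to\infty$ with the other parameters fixed, the lower limit of its uniform error is at least $4M/(\rho^{2k}+\rho^{-2k})$.*

*Proof.* The function $2MT_d/(\rho^d+\rho^{-d})$ belongs to $\mathsf{Anl}(M,\rho)$, and $E_{d-1}(T_d)=1$. The lower bounds follow from Theorem 3.6 with $d=2k+1$ and from Theorem 3.8 with $d=2k$.

For the upper bounds, write $f=c_0+2\sum_{j\ge1}c_jT_j$. Parseval's identity gives $\sum_{j\ge1}|c_j|^2\rho^{2j}\le M^2$. Put $\delta_j=\int T_j\,d(\langle\Psi_\ell\rangle-\Phi)$. The sampling errors of $f$ and of $[f]_s^{\rm d}$ are both at most
$$
2\sum_{j\ge1}|c_j\delta_j|\le2M\Big(\sum_{j\ge1}\rho^{-2j}\delta_j^2\Big)^{1/2}.
$$
The right side does not depend on $f$, and its mean is at most $S$ by Lemma 3.2. Now apply Lemma 3.13, together with (3.2) for part (c). ∎

Suppose $\rho^{k}\to\infty$, $\gamma\to0$, and $S=o(M\rho^{-2k-1})$ with $m=1$. Then the optimal uniform error is $(2+o(1))M\rho^{-2k-1}$. In the degree $\ln(8M/((\rho-1)\varepsilon))/\ln\rho$ of [CTU25, §3.2], the factor $1/(\rho-1)$ can therefore be removed. In this regime, the leading term $\ln(M/\varepsilon)/\ln\rho$ cannot be improved by any algorithm.

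The same leading term is needed for the much smaller family of partition functions.

**Corollary 3.15.** *Let $\kappa\ge2$, $\rho=(\sqrt\kappa+1)/(\sqrt\kappa-1)$, and $n\ge8\sqrt\kappa\ln(e\kappa)/\varepsilon^2$. Let $k_*$ be the least $k$ for which some $k$-query algorithm satisfies*
$$
\mathbb E\sup_{\beta\ge0}\big|\hat I(\beta)-n^{-1}\operatorname{tr}e^{-\beta A}\big|\le\varepsilon
$$
*for all $A$ with spectrum in $[1,\kappa]$. As $\varepsilon\to0$, uniformly in $\kappa$ and $n$,*
$$
k_*=(1+o(1))\frac{\ln(1/\varepsilon)}{2\ln\rho}.
$$
*SLQ with one probe attains this bound.*

*Proof.* As observed in [CTU25], the ellipse of $[1,\kappa]$ with parameter $\rho$ lies in the right half-plane. After an affine change of variable, every $e^{-\beta x}$ thus belongs to $\mathsf{Anl}(1,\rho)$. Since $\rho^2-1\ge4/\sqrt\kappa$, we have $S\le\varepsilon/2$ with $m=1$. Theorem 3.14(c) gives
$$
k_*\le\lceil\ln(12/\varepsilon)/(2\ln\rho)\rceil=O(\sqrt\kappa\ln(1/\varepsilon)).
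$$
By the assumption on $n$, it follows that $\gamma\le1/20$ at $k=k_*$ once $\varepsilon$ is small.

For the lower bound, we use Chebyshev's formula [Ach56]: for $0<u<v$,
$$
E_s(1/x,[u,v])=\frac12\Big(\frac1u-\frac1v\Big)\Big(\frac{\sqrt v-\sqrt u}{\sqrt v+\sqrt u}\Big)^s.
$$
Set $a=1/\ln(1/\varepsilon)\le1$. The function $a/(x+a)=\int_0^\infty ae^{-a\beta}e^{-\beta x}d\beta$ is an average of exponentials, and $E_s$ is a seminorm. Therefore
$$
\sup_{\beta\ge0}E_{2k}(e^{-\beta x},[1,\kappa])\ge\frac a{12}\rho_a^{-2k},
$$
where $\ln\rho_a=2\operatorname{artanh}\sqrt{(1+a)/(\kappa+a)}=(1+O(a))\ln\rho$. Theorem 3.6 gives $\varepsilon\ge(a/24)\rho_a^{-2k_*}$, which proves the claim. ∎

For large $\kappa$, the optimal degree $2k_*$ is about $\frac12\sqrt\kappa\ln(1/\varepsilon)$. The degree in [CTU25] is $\sqrt\kappa\ln(4\sqrt\kappa/\varepsilon)$.

## 4. Examples

Both examples use the $2k+2$ extreme points of $T_{2k+1}$ in $[-1,1]$. Lemma 3.3 gives measures $\mu$ and $\nu$ on these points, with $T_{2k+1}=1$ on the support of $\mu$ and $T_{2k+1}=-1$ on the support of $\nu$.

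### 4.1. A sign that cannot be guessed

Let $B$ contain each extreme point twice, so that $n=4k+2$. Deleting a pair drawn from $\mu$ always gives $\operatorname{tr}T_{2k+1}(A)=-2$. Deleting a pair drawn from $\nu$ always gives $+2$. If a fair coin chooses between the two, Lemma 3.5 shows that every $k$-query algorithm guesses the sign with probability exactly $1/2$.

For $k=1$, this can be seen geometrically. Here $\mu=\frac13\delta_1+\frac23\delta_{-1/2}$ and $\nu=\frac13\delta_{-1}+\frac23\delta_{1/2}$. With three double eigenvalues $z$, the point $(v^{\mathsf T}Av,v^{\mathsf T}A^2v)$ is uniform on the triangle with vertices $(z,z^2)$. The two ensembles correspond to the two triangulations of one quadrilateral, with the triangles weighted by area.

For one Krylov sequence of any length, the identity is the classical knot insertion relation for simplex splines; see [Mic80]. Lemma 3.4 shows that it holds for every choice of queries.

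### 4.2. Why the multiplicities are random

Suppose instead that $\Phi$ equals $\mu$ or $\nu$ exactly, which is possible when $2k+1$ divides $n$. Then $T_{k+1}(A)=\pm T_k(A)$, with the sign determined by the choice. The ratio
$$
v^{\mathsf T}T_{k+1}(A)v\,/\,v^{\mathsf T}T_k(A)v
$$
reveals the sign almost surely, using $\lceil(k+1)/2\rceil$ products, however large $n$ is.

Thus $q$ products can distinguish two fixed spectra that share $4q-2$ moments. An argument that applies to all pairs of fixed spectra with matching moments must lose a factor of two. The random deletions in Theorem 3.6 avoid this loss.

## 5. Outlook

Our comparisons concern the worst case over a known spectral set. SLQ needs no enclosing interval and adapts to gaps in the spectrum, while Algorithm 3.1 does neither. We do not know whether a positive rule can match all the available moments, as Gaussian quadrature does, and still attain the constant $\pi/4$.

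We have not determined leading constants when sampling error dominates. It is also open whether the condition $n\gg k\log k$ for the sharp constant in Theorem 3.6 can be weakened to $n\gg k$.
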